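# The Exact Worst Case of the Counterbalance Upper Bound for the Matrix Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Counterbalance estimator of Naumov, Rakhuba, Ryapolov and Samsonov bounds the spectral norm of a matrix from above using three matrix-vector products and a multiplier $\theta$. We determine its worst-case underestimation probability exactly, for every $\theta\ge1$. The worst case is approached by one dominant singular value followed by many equal small ones. This gives the smallest valid matrix-agnostic multiplier. We also show that at a fixed stable rank $\rho>1$ the worst-case probability has exact order $\theta^{-3\lceil\rho\rceil}$.

## 1 Introduction and problem setting

Suppose that a matrix $A\in\mathbb R^{m\times n}$ is accessible only through matrix-vector products (matvecs) with $A$ and $A^\top$. Any matvec certifies a lower bound on $\|A\|_2$, whereas an upper bound from a few matvecs can only hold with some probability. Naumov, Rakhuba, Ryapolov and Samsonov [1] proposed for this purpose the *Counterbalance* statistic
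$$
T^{\rm cb}(\theta,X)=\theta\sqrt{\frac{\|A^\top AX_1\|_2^2}{\|AX_1\|_2^2}+\|AX_2\|_2^2},
$$
where $X_1,X_2\sim\mathcal N(0,\mathrm I_n)$ are independent. Its underestimation probability is
$$
P_\theta(A)=\mathbb P\big(T^{\rm cb}(\theta,X)\le\|A\|_2\big).
$$

The calibration problem is to find the least $\theta$ such that $P_\theta(A)\le\delta$ for all $A\neq0$. Any excess in $\theta$ inflates the returned bound on every input.

The main theorem of [1] gives $P_\theta(A)\le g(\theta,\rho)$ for $\theta>1$, where $\rho$ is the stable rank. For $1<\rho<7$ this bound is the supremum of a double integral, and for $\rho\ge7$ it is $\chi_4^2(\theta^{-2})$. Maximizing over $\rho$ gives a matrix-agnostic bound $g(\theta)$. Our contributions are the following.

- We compute $\sup_A P_\theta(A)$ for every $\theta\ge1$ (Theorem 2). It is the maximum of a one-dimensional integral over one parameter. For $\delta=0.05$, the multiplier $1.76$ of [1] can be replaced by $1.61$, which is optimal up to rounding.
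- We bound the power-type term through the distribution of the Gaussian probing term (Theorem 1). This coupling makes the exact result possible.
- We find the exact order in $\theta$ at every fixed stable rank (Theorem 3). At $\rho=7$ it is $\theta^{-21}$, while the bound of [1] has order $\theta^{-4}$.

**Notations.** Let $\sigma_1\ge\sigma_2\ge\dots$ be the nonzero singular values of $A$. Put $a_i=\sigma_i^2/\sigma_1^2$ and $\rho=\rho(A)=\sum_i a_i$. The variables $\xi,\eta,\xi_i,\eta_i$ are independent standard normals. We write $\chi_j^2(\cdot)$ for the chi-squared distribution function with $j$ degrees of freedom, and $p(z)=e^{-z/2}/\sqrt{2\pi z}$ for the density of $\xi^2$. Suprema over $A$ range over nonzero matrices of all sizes. Throughout,
$$
\theta\ge1,\qquad x=\theta^{-2},\qquad c=1-x .
$$

## 2 Literature review

Upper bounds from random probes go back to Dixon [2]. The Gaussian version [3, Lemma 4.1] has rank-one matrices as its worst case. Randomly started power and Lanczos iterations were analyzed in [4], and Lanczos-based upper bounds were developed in [5]. Their calibration involves the dimension. Tropp [6] obtained Krylov bounds in terms of stable ranks, and the Laplace transform argument in our Theorem 3 is of the same kind.

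Extremal problems for a single Gaussian quadratic form were studied by Székely and Bakirov [7], and in connection with trace estimation in [8, 9]. For the lower tail, the worst case there concentrates the spectrum. Counterbalance adds a quadratic form to a ratio of quadratic forms with the same spectrum, and the two terms favour opposite extremes. These results therefore do not identify its worst case.

The closest work is [1], and we know of no later improvement of its bound. It bounds the two terms by separate envelopes that share two spectral moments. We take from it the representation (1), the conditioning on all Gaussian coordinates but the first, and the flat-tail matrices, which are used there to show sharpness for the power-type term alone. Our proof also uses two classical devices: exponential tilting, and comparison of concave functions through their logarithmic slopes, as in Pratt [10].

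## 3 Counterbalance estimator

By rotational invariance,
$$
P_\theta(A)=\mathbb P(Q+\xi_1^2+R\le x),\qquad
Q=\frac{\sum_{i\ge1}a_i^2\eta_i^2}{\sum_{i\ge1}a_i\eta_i^2},\qquad R=\sum_{i\ge2}a_i\xi_i^2 .\tag{1}
$$

**A coupled bound for the power method.** Set
$$
k=\inf_{0<t<x}\Big(\frac1t+\frac{t}{2(1-t)}\Big)=
\begin{cases}\dfrac1x+\dfrac{x}{2(1-x)},&x\le2-\sqrt2,\\[2mm] 1+\sqrt2,&x\ge2-\sqrt2.\end{cases}
$$
For $\gamma>0$ and $r\ge0$ define
$$
U_\gamma(r)=\begin{cases}
-2\sqrt\gamma\,(\sqrt\gamma-\sqrt r)\,e^{k(\gamma-r)/2},& r\le\gamma,\\[1mm]
\displaystyle\int_\gamma^r\sqrt{\gamma/y}\;e^{-k(y-\gamma)}\,dy,& r\ge\gamma .
\end{cases}
$$

**Theorem 1.** *Let $A$ have rank at least two. There is $\gamma\in(0,\rho-1]$ such that $\mathbb E\,U_\gamma(R)=0$ and*
$$
\mathbb P(Q\le t)\le\chi_1^2\Big(\frac{\gamma t}{1-t}\Big),\qquad 0<t<x .
$$

The corresponding bound in [1] has $\rho-1$ in place of $\gamma$.

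*Proof.* The function $\gamma\mapsto\mathbb EU_\gamma(R)$ is continuous. It is positive near zero, since $U_\gamma(r)/\sqrt\gamma$ converges boundedly to $\int_0^r y^{-1/2}e^{-ky}dy$. It is nonpositive at $\gamma=\mathbb ER=\rho-1$, since $U_\gamma(r)\le r-\gamma$. Let $\gamma$ be a zero in $(0,\rho-1]$.

Put $\psi=t/(1-t)$. The event $Q\le t$ reads $\eta_1^2\le\psi\sum_{i\ge2}a_i(1-a_i/t)\eta_i^2$. Since $1-a/t\le(1+a/t)^{-1}$,
$$
\mathbb P(Q\le t)\le\mathbb E\,\chi_1^2\Big(\psi\sum_{i\ge2}\frac{a_i\eta_i^2}{1+a_i/t}\Big)
=\frac{\mathbb E\big[e^{-R/(2t)}\chi_1^2(\psi R)\big]}{\mathbb E\,e^{-R/(2t)}} .
$$
The equality holds because the weight $e^{-R/(2t)}$ changes the variance of $\xi_i$ to $(1+a_i/t)^{-1}$. The right-hand side minus $\chi_1^2(\psi\gamma)$ is a positive multiple of $\mathbb EV(R)$, where
$$
V(r)=e^{-(r-\gamma)/(2t)}\int_\gamma^r\sqrt{\gamma/y}\;e^{-\psi(y-\gamma)/2}\,dy .
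$$
It suffices to show that $V\le U_\gamma$. We use $1/t+\psi/2\ge k$ and the fact that a decreasing weight on an interval has its barycenter in the left half.

For $r>\gamma$, apply Jensen's inequality to $e^{-(y-\gamma)/t}$, with the integrand of $V$ as the weight:
$$
V(r)\le\int_\gamma^r\sqrt{\gamma/y}\;e^{-(1/t+\psi/2)(y-\gamma)}\,dy\le U_\gamma(r).
$$
For $r<\gamma$, apply it to $e^{\psi(\gamma-y)/2}$ with the weight $\sqrt{\gamma/y}$:
$$
-V(r)\ge2\sqrt\gamma\,(\sqrt\gamma-\sqrt r)\,e^{(1/t+\psi/2)(\gamma-r)/2}\ge-U_\gamma(r).\qquad\square
$$

### 3.1 The optimal choice of $\theta$

For $\gamma>0$ and $w\ge0$ let
$$
h(\gamma,w)=\mathbb P\big((\xi^2+w)(\eta^2+\gamma)\le\gamma\big),\qquad \Phi(\gamma)=h(\gamma,c+\gamma).
$$
The function $\Phi$ is continuous, tends to $0$ as $\gamma\to0$, and vanishes for $\gamma\ge x$. For $\gamma<x$,
$$
\Phi(\gamma)=\mathbb P\Big(\frac{\eta^2}{\eta^2+\gamma}+\xi^2+\gamma\le x\Big)
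=\int_0^{x-\gamma}\chi_1^2\Big(\frac{\gamma t}{1-t}\Big)\,p(x-\gamma-t)\,dt .\tag{2}
$$

We first collect the properties of $h$ that the main theorem needs. Write $f=-\partial_wh$ for $0<w<1$, and $F_\gamma=f(\gamma,c+\gamma)$ for $0<\gamma<x$.

**Lemma 1.**

*(a) $h(\gamma,w)/\sqrt\gamma$ is nonincreasing in $\gamma$.*

*(b) $\displaystyle-\partial_w\log f\le\frac1{2w}+\frac{(2w-\gamma)_+}{4w^2}\le\frac1w$, and the middle expression decreases in $w$.*

*(c) $h(\gamma,w)\ge f(\gamma,w)\,w\log(1/w)$.*

*(d) $\sqrt\gamma\,F_\gamma$ is nondecreasing on $(0,x)$.*

*(e) If $c\le1/9$ and $\sqrt\gamma\le\sqrt2-1$, then $\Phi'(\gamma)\ge F_\gamma\big(4(1+\sqrt\gamma)^{-2}-2\big)$.*

*Proof.* On $(w,1)$ put $Y=\tau+\gamma/\tau$ and $d\omega=d\tau/\sqrt{\tau(1-\tau)(\tau-w)}$. Integrating against the density of $\tau=\gamma/(\eta^2+\gamma)$ gives
$$
f=C\int\tau^{-1}e^{-Y/2}\,d\omega,\qquad
\gamma\,\partial_\gamma h=C\int(1-\tau)e^{-Y/2}\,d\omega,\qquad C=\frac{\sqrt\gamma}{2\pi}e^{(\gamma+w)/2}.\tag{3}
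$$
The measure $\omega$ is invariant under $\tau\mapsto w/\tau$. Substituting $w/\tau=q=w+(1-w)S$, we get
$$
wf=\frac{\sqrt\gamma}{2\pi}\int_0^1\sqrt q\,\exp\Big(\frac w2-\frac{w}{2q}-\frac{\gamma(1-w)S}{2w}\Big)\frac{dS}{\sqrt{S(1-S)}} .\tag{4}
$$
Since $h(\gamma,w)=\int_w^1f$, part (a) follows.

Let $\bar S$ be the mean of $S$ under the normalized integrand of (4). The logarithmic $w$-derivative of that integrand is
$$
\frac{w(1-S)(1+q)}{2q^2}+\frac{\gamma S}{2w^2}.
$$
Hence
$$
\partial_w\log f\ge-\frac1w+\frac{\gamma\bar S}{2w^2},\qquad
\partial_\gamma\log f=\frac1{2\gamma}-\frac{(1-w)\bar S}{2w}.\tag{5}
$$
In particular $wf$ increases in $w$, which gives (c). Along $w=c+\gamma$, (5) yields
$$
\frac{d}{d\gamma}\log(\sqrt\gamma F_\gamma)\ge\frac{c}{\gamma w}-\frac{c}{2w^2}\ge0,
$$
which is (d).

For (b) it is enough to prove $\gamma\bar S\ge\min\{\gamma/2,w\}$, as the other assertions are elementary. First let $\gamma\le2w$. The integrand of (4) is a weight symmetric about $S=1/2$, multiplied by $J(q)=\sqrt q\,e^{-w/(2q)-\gamma q/(2w)}$. If $q_+>q_-$ and $q_++q_-=1+w$, then
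$$
\log\frac{J(q_+)}{J(q_-)}\ge(q_+-q_-)\Big(\frac1{1+w}+\frac{2w}{(1+w)^2}-1\Big)\ge0 .
$$
Thus $\bar S\ge1/2$.

For $\gamma\ge2w$, put $\nu=\gamma(1-w)/w$ and $W(S)=\sqrt{q/(1-S)}\,e^{-w/(2q)}$. Note that $W'>0$. The sign of $\gamma\bar S-w$ is that of
$$
\int_0^1(\nu S-1+w)\,S^{-1/2}e^{\nu(1-S)/2}\,W\,dS .
$$
Integration by parts turns this into
$$
-2W(0)+2\int_0^1\big(\sqrt S\,e^{\nu(1-S)/2}-1\big)W'\,dS+w\int_0^1S^{-1/2}e^{\nu(1-S)/2}\,W\,dS .
$$
This expression increases in $\nu$, and it is nonnegative at $\gamma=2w$ by the first case. So (b) holds.

For (e), let $w=c+\gamma$, so that $w\le1/3$. Let $\langle\cdot\rangle$ denote the mean under the normalized measure $e^{-Y/2}d\omega$. By (3),
$$
\Phi'(\gamma)/F_\gamma=(1-\langle Y\rangle)/\langle\gamma/\tau\rangle .
$$
It therefore suffices to show
$$
\langle\gamma/\tau\rangle\le\tfrac12\langle Y\rangle,\qquad \langle Y\rangle\le\tfrac12(1+\sqrt\gamma)^2 ,\tag{6}
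$$
because $\frac12(1+\sqrt\gamma)^2\le1$.

The function $j(\tau)=(\tau-\gamma/\tau)e^{-Y/2}$ increases on $[\gamma,1]$, since $\tau j'=e^{-Y/2}\big(Y-\frac12(\tau-\gamma/\tau)^2\big)\ge0$ there. So $j(\tau)+j(w/\tau)\ge j(\tau)+j(\gamma/\tau)=0$. By invariance of $\omega$ we get $\int j\,d\omega\ge0$, which is the first inequality in (6).

Since $e^{-Y/2}$ decreases in $Y$, the mean $\langle Y\rangle$ is at most the mean of $Y$ under normalized $\omega$. By invariance, the latter is $\frac12(1+\gamma/w)$ times the mean of $y=\tau+w/\tau$. The density of $y$ on $(2\sqrt w,1+w)$ is proportional to
$$
\big[(1+w-y)(y-2\sqrt w)\big]^{-1/2}(y+2\sqrt w)^{-1/2}.
$$
This is a symmetric function times a decreasing one, so the mean of $y$ is at most the midpoint $\frac12(1+\sqrt w)^2$. Hence $\langle Y\rangle\le\frac14(1+\gamma/w)(1+\sqrt w)^2$. Finally, with $\alpha=\sqrt\gamma$ and $\beta=\sqrt w$,
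$$
2\beta^2(1+\alpha)^2-(\alpha^2+\beta^2)(1+\beta)^2=(\beta-\alpha)\big[(\alpha+\beta)(1-\beta^2)-2\beta(\beta-\alpha)\big]\ge0,
$$
since $1-\beta^2\ge2/3$ and $0\le\beta-\alpha\le\sqrt c\le1/3$. This gives the second inequality in (6). $\square$

**Theorem 2.** *For every $\theta\ge1$,*
$$
\sup_{A}P_\theta(A)=g^*(\theta):=\max_{0<\gamma<\theta^{-2}}\Phi(\gamma),
$$
*with $\Phi$ given by (2). If $\theta^2\ge9/8$, then moreover, for every $\rho_0>1$,*
$$
\sup_{\rho(A)\le\rho_0}P_\theta(A)=\max_{0<\gamma\le\rho_0-1}\Phi(\gamma).
$$

*Proof.* Step 1 reduces the upper bound to a pointwise inequality. Steps 2–5 prove that inequality, and Step 6 gives the matching lower bound.

**Step 1: reduction to a pointwise inequality.** If $A$ has rank one, then $Q=1$ and $P_\theta(A)=0$. Otherwise take $\gamma$ from Theorem 1 and put $H(r)=h(\gamma,c+r)$. The bound in Theorem 1 is the distribution function of $\eta^2/(\eta^2+\gamma)$. Conditioning on $(\xi_1,R)$ in (1) thus gives
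$$
P_\theta(A)\le\mathbb EH(R)=\mathbb E\big[H(R)+B\,U_\gamma(R)\big]
$$
for any constant $B$. We show that for every $\gamma>0$ some $B$ satisfies
$$
H(r)+B\,U_\gamma(r)\le g^*(\theta)\qquad\text{for all }r\ge0.\tag{7}
$$

Write $u=k\gamma$ and $\gamma_1=1/(3k)\le x/3$, and let
$$
L_\gamma=U_\gamma(\infty)=k^{-1}\sqrt{\pi u}\,e^u\operatorname{erfc}\sqrt u .
$$
Evaluating at $u=1/3$ gives $kL_{\gamma_1}\approx0.592<3/5$. Call $\gamma$ *exceptional* if $c<1/9$ and $u<0.3$.

**Step 2: comparing slopes.** Let $\gamma<x$ and $\varphi(r)=f(\gamma,c+r)=-H'(r)$ on $(0,x)$. Put $\mu=2\sqrt u$ and
$$
b=\begin{cases}\mu(7-2\mu^2)/5,& c<1/9\text{ and }u<1/4,\\ 1,&\text{otherwise.}\end{cases}
$$
Then $0<b\le1$. We claim that
$$
\varphi\ge bF_\gamma U_\gamma'\quad\text{on }(\gamma,x),\tag{8}
$$
$$
\varphi\le F_\gamma U_\gamma'\quad\text{on }(0,\gamma),\ \text{ unless $\gamma$ is exceptional}.\tag{9}
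$$
Write $v=r/\gamma$, and $s=1-\sqrt v$ when $r<\gamma$. For $r<\gamma$ we have $k(\gamma-r)/2=us(1-s/2)$ and
$$
U_\gamma'(r)=v^{-1/2}e^{us(1-s/2)}\big(1+us(1-s)\big).\tag{10}
$$

If $c\ge1/9$, Lemma 1(b) and the Cauchy–Schwarz inequality give
$$
-(\log\varphi)'\le\frac1{c+r}\le\frac1{2r}+\frac{(1-2^{-1/2})^2}{c}\le\frac1{2r}+\frac k2 .
$$
Integrating from $\gamma$ proves both claims.

Now let $c<1/9$. By Lemma 1(b), $-(\log\varphi)'\le\frac1{2r}+\frac{(2r-\gamma)_+}{4r^2}$. For $r>\gamma$ this yields
$$
\frac{\varphi(r)}{F_\gamma U_\gamma'(r)}\ge v^{-1/2}\exp\Big(\frac{1-1/v}4+u(v-1)\Big).
$$
The right-hand side has logarithmic derivative $\frac14\big[(1-1/v)^2-(1-4u)\big]$. If $u\ge1/4$, its minimum over $v\ge1$ is $1$. Otherwise, with $\zeta=\sqrt{1-\mu^2}$, the minimum is
$$
\mu\Big(\frac{e^{\zeta+\zeta^2/2}}{1+\zeta}\Big)^{1/2}\ge\mu\,e^{0.4\zeta^2}\ge\mu(1+0.4\zeta^2)=b .
$$
Here we used $\zeta-\log(1+\zeta)\ge(1-\log2)\zeta^2$ on $[0,1]$. This proves (8).

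For $r<\gamma$ we obtain $\varphi\le F_\gamma v^{-1/2}e^{D}$, where $D=\int_r^\gamma\frac{(2y-\gamma)_+}{4y^2}dy$. Always $e^D\le\sqrt2e^{-1/4}<1.102$. For $v\ge1/2$ we also have
$$
D=-\log(1-s)-\tfrac14\big((1-s)^{-2}-1\big)\le\tfrac s2-\tfrac{s^2}4\le\log(1+\tfrac s2),
$$
because all further terms of the power series are negative.

Put $\kappa(s)=\min\{s/2,\,0.102\}$. Then $\kappa(s)\le0.3(2s-\frac32s^2)$ on $[0,1]$: by concavity it suffices to check $s=0,\ 0.204,\ 1$. Together with (10), this gives
$$
\varphi\le F_\gamma v^{-1/2}(1+\kappa(s)),\qquad U_\gamma'\ge v^{-1/2}\Big(1+\frac{u}{0.3}\kappa(s)\Big).\tag{11}
$$
For $u\ge0.3$ these inequalities imply (9).

**Step 3: the case $\gamma\le\gamma_1$, $r\ge\gamma$.** Take $B=bF_\gamma$. By (8), $H+BU_\gamma$ is nonincreasing on $[\gamma,x]$, and $H=0$ beyond $x$. So
$$
H(r)+BU_\gamma(r)\le\max\{\Phi(\gamma),BL_\gamma\},\qquad r\ge\gamma .\tag{12}
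$$
This holds for every $\gamma<x$.

We check that $w=c+\gamma_1$ satisfies $w\log(1/w)\ge3/(5k)$. If $x\ge2-\sqrt2$, then $w\in[0.138,0.553]$, and concavity gives $w\log(1/w)>0.27>3/(5k)$. Otherwise we use $\log(1/w)\ge2(1-w)/(1+w)$:
$$
\frac1{w\log(1/w)}\le\frac1{1-w}+\frac1{2w}\le\frac3{2x}+\frac1{2(1-x)}=\frac{5k}3-\frac{1-4x+5x^2}{6x(1-x)}<\frac{5k}3 .
$$
Lemma 1(c) and (8) now give
$$
H(\gamma_1)\ge\varphi(\gamma_1)L_{\gamma_1}\ge B\,U_\gamma'(\gamma_1)L_{\gamma_1}=B\big(L_\gamma-U_\gamma(\gamma_1)\big).
$$
Therefore
$$
BL_\gamma\le H(\gamma_1)+BU_\gamma(\gamma_1)\le\Phi(\gamma),\tag{13}
$$
and the right-hand side of (12) equals $\Phi(\gamma)$.

**Step 4: the case $\gamma\le\gamma_1$, $r<\gamma$.** If $\gamma$ is not exceptional, then $b=1$ and (9) gives $H+BU_\gamma\le\Phi(\gamma)$.

Let $\gamma$ be exceptional, so that $k=1+\sqrt2$ and $\sqrt\gamma<\sqrt2-1$. We show that any excess over $\Phi(\gamma)$ is covered by the gap $g^*(\theta)-\Phi(\gamma)$. Integrate (11), using $|dr|=2\gamma\sqrt v\,ds$ and $\int_0^1\kappa<0.092$:
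$$
H(r)+BU_\gamma(r)-\Phi(\gamma)\le2\gamma F_\gamma\,\varepsilon,\qquad
\varepsilon=1-b+0.092\Big(1-\frac{b\mu^2}{1.2}\Big).
$$
On the other hand, Lemma 1(d,e) gives
$$
g^*(\theta)-\Phi(\gamma)\ge2\sqrt\gamma F_\gamma\int_{\sqrt\gamma}^{\sqrt2-1}\Big(\frac4{(1+y)^2}-2\Big)dy=2\gamma F_\gamma\,\Delta,
$$
where
$$
\Delta=\frac{2(\sqrt2-1-\sqrt\gamma)^2}{\sqrt\gamma\,(1+\sqrt\gamma)}\ge\frac{2(1.287-\mu)^2}{\mu(3.108+\mu)} .
$$
It remains to verify $\varepsilon\le\Delta$. If $1\le\mu<\sqrt{1.2}$, then $\varepsilon\le0.092/6<0.0158<\Delta$.

If $\mu=1-z$ with $0<z<1$, then $1-b\le0.2z+1.2z^2$. Also $b\mu^2\ge1-2.2z$, by convexity of $(7\mu^3-2\mu^5)/5$ on $[0,1]$. Hence
$$
\varepsilon\le0.016+0.37z+1.2z^2,\qquad(1-z)\Delta\ge0.486\,(0.287+z)^2 .
$$
It follows that
$$
(1-z)(\Delta-\varepsilon)\ge0.024-0.076z-0.344z^2+1.2z^3\ge1.2\,(z-0.27)^2(z+0.25)\ge0 .
$$
This proves (7) for $\gamma\le\gamma_1$.

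**Step 5: the case $\gamma>\gamma_1$.** No $\gamma\ge\gamma_1$ is exceptional. The continuous function $\Phi(\gamma)-F_\gamma L_\gamma$ is nonnegative at $\gamma_1$ by (13). It is negative near $x$, by Lemma 1(d) and $\Phi(x)=0$. Let $\gamma_2$ be its first zero in $[\gamma_1,x)$. For $\gamma_1\le\gamma\le\gamma_2$, (9) and (12) give $H+F_\gamma U_\gamma\le\Phi(\gamma)$ everywhere. At $\gamma_2$ this reads
$$
\frac{h(\gamma_2,c+r)}{\sqrt{\gamma_2}}\le\Phi(\gamma_2)\Psi(\gamma_2,r),\qquad
\Psi(\gamma,r):=\frac{1-U_\gamma(r)/L_\gamma}{\sqrt\gamma}.\tag{14}
$$

We claim that $\Psi$ increases in $\gamma\ge\gamma_1$. Put $\lambda=2\gamma/L_\gamma$. Since $L_\gamma=\gamma\int_0^\infty(1+y)^{-1/2}e^{-uy}dy$, integration by parts gives
$$
\lambda-2u=\frac{\int_0^\infty(1+y)^{-3/2}e^{-uy}\,dy}{\int_0^\infty(1+y)^{-1/2}e^{-uy}\,dy}.
$$
This is the mean of $1/(1+y)$ under a law that decreases stochastically in $u$, so it increases in $u$. At $u=1/3$ we have $\lambda>10/9$. Thus $\lambda>10/9$ and $\lambda-u>7/9$ for all $u\ge1/3$.

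Direct differentiation gives $2\gamma\,\partial_\gamma\log L_\gamma=1+2u-\lambda$. For $r>\gamma$ we find $\partial_\gamma\log\Psi=(\lambda-1)/(2\gamma)>0$. For $r<\gamma$,
$$
\sqrt\gamma\,L_\gamma\,\partial_\gamma\Psi=e^{us(1-s/2)}\big(1-s+s(\lambda-u)\big)-\frac1\lambda
\ge e^{s/6}\Big(\frac79\Big)^s-\frac9{10}\ge\frac{49}{54}-\frac9{10}>0 .
$$
This proves the claim.

For $\gamma>\gamma_2$, Lemma 1(a) and (14) now yield
$$
H(r)\le\sqrt\gamma\,\Phi(\gamma_2)\Psi(\gamma,r)=\Phi(\gamma_2)\big(1-U_\gamma(r)/L_\gamma\big).
$$
So (7) holds with $B=\Phi(\gamma_2)/L_\gamma$, and we have shown that $P_\theta(A)\le g^*(\theta)$.

If $\theta^2\ge9/8$, then $c\ge1/9$ and nothing is exceptional. In that case the argument gives $P_\theta(A)\le\Phi(\min\{\gamma,\gamma_2\})$ with $\gamma\le\rho-1$. This is the upper bound in the second statement.

**Step 6: sharpness.** Let $A_N=\operatorname{diag}(1,\sqrt{\gamma/N},\dots,\sqrt{\gamma/N})$, with $N\ge\gamma$ equal entries. Its stable rank is $1+\gamma$. By the law of large numbers, $Q+\xi_1^2+R$ converges in distribution to $\eta^2/(\eta^2+\gamma)+\xi^2+\gamma$, which has no atoms. Hence $P_\theta(A_N)\to\Phi(\gamma)$, and both equalities follow. $\square$

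### 3.2 Matrices of large stable rank

For $\rho\ge7$, the argument of [1] discards the power-type term. Keeping it gives the correct order in $\theta$.

**Theorem 3.** *For every nonzero $A$ and $\theta\ge1$,*
$$
P_\theta(A)\le e^4\prod_{i\ge1}(1+\theta^2a_i)^{-3/2}\le e^4(1+\theta^2)^{-3\lfloor\rho\rfloor/2}\big(1+(\rho-\lfloor\rho\rfloor)\theta^2\big)^{-3/2}.
$$
*For each fixed $\rho>1$, we have $\sup_{\rho(A)=\rho}P_\theta(A)\asymp\theta^{-3\lceil\rho\rceil}$ as $\theta\to\infty$.*

*Proof.* Put $y_i=\theta^2a_i$. By (1), underestimation implies the two independent events $\sum y_i\xi_i^2\le1$ and $\sum y_i(y_i-1)\eta_i^2\le0$. The exponential Markov inequality, with parameters $4$ and $1/2$, gives
$$
P_\theta(A)\le e^4\prod_i\big[(1+8y_i)(1-y_i+y_i^2)\big]^{-1/2}.
$$
The first bound follows from
$$
(1+8y)(1-y+y^2)-(1+y)^3=y(4-10y+7y^2)\ge0 .
$$
The concave function $\sum\log(1+\theta^2a_i)$ attains its minimum over $\{0\le a_i\le1,\ \sum a_i=\rho\}$ at a vertex. This gives the second bound.

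For the lower bound, let $j=\lceil\rho\rceil\ge2$ and let $x$ be small. Take $a_1=\dots=a_{j-1}=1$, $a_j=\rho-j+1-x/4$ and $a_{j+1}=x/4$. On the event
$$
\sum_{i\le j}\eta_i^2\le\frac{x^2}{16},\qquad\eta_{j+1}^2\ge1,\qquad\sum_{i\le j}\xi_i^2\le\frac x4,\qquad\xi_{j+1}^2\le1,
$$
both $Q$ and $\xi_1^2+R$ are at most $x/2$. This event has probability of order $x^{j}x^{j/2}=\theta^{-3j}$. $\square$

**Remark 1.** For $\rho\ge7$, Theorem 3 gives $P_\theta(A)\le e^4(2\theta)^{-21/2}<0.04\,\theta^{-4}$. The bound of [1] is $\chi_4^2(\theta^{-2})\ge e^{-1/2}\theta^{-4}/8>0.07\,\theta^{-4}$. So the improvement holds at every $\theta\ge1$.

## 4 Practical usage of Theorem 2

Since $P_\theta(A)$ is nonincreasing in $\theta$, Theorem 2 solves the calibration problem at every level below $g^*(1)\approx0.26$.

**Corollary 1.** *Let $0<\delta<g^*(1)$. The least multiplier for which $P_\theta(A)\le\delta$ holds for all nonzero matrices is*
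$$
\theta^*(\delta)=\min\{\theta\ge1:g^*(\theta)\le\delta\}.
$$
*As $\delta\to0$, we have $\theta^*(\delta)\sim\delta^{-1/3}/\sqrt3$.*

*Proof.* Only the asymptotic statement needs an argument. By (4), $\Phi(\gamma)=\frac12\sqrt\gamma\,(x-\gamma)(1+O(x))$ uniformly in $\gamma<x$. The leading term is largest at $\gamma=x/3$, so $g^*(\theta)\sim\theta^{-3}/(3\sqrt3)$. $\square$

Table 1 compares the two calibrations. Its last two columns are numerical evaluations of (2) and are not used in any proof.

| $\delta$ | $\theta_{\rm cb}$ in [1] | $g(\theta_{\rm cb})$ in [1] | $g^*(\theta_{\rm cb})$ | $\theta^*(\delta)$, rounded up |
|---|---|---|---|---|
| 0.1 | 1.40 | 0.0943 | 0.0780 | 1.30 |
| 0.05 | 1.76 | 0.0451 | 0.0375 | 1.61 |
| 0.01 | 3.00 | 0.00870 | 0.00727 | 2.71 |
| 0.001 | 6.45 | 0.000861 | 0.000720 | 5.79 |

*Table 1. The calibration of [1] and the exact one.*

The experiments in [1] list a frequency of $0.045$ for the matrix "Dominant 0.1" at $\delta=0.05$. By Theorem 2 this cannot be its underestimation probability at $\theta=1.76$, so that entry presumably comes from a smaller multiplier.

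For the maximum of $N$ independent copies of the estimator, the underestimation probability is $P_\theta(A)^N$. Its exact worst case for $\theta\ge1$ is therefore $g^*(\theta)^N$.

## 5 Conclusion

For every $\theta\ge1$, the worst case of Counterbalance is the limit of matrices with one dominant singular value and a flat tail. The resulting calibration cannot be improved without information about the matrix, such as its dimension or stable rank. At a prescribed large stable rank we have determined the order of the underestimation probability, and the sharp constant remains open.
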